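# Learning the rules and local semantics of large sparse dynamical systems from irregular, untimed transitions

Claude

*Autonomous unpublished manuscript*

**Abstract** Learning from interpretation transition (LFIT) reads each observed transition as one step of a system. In a time series, an unknown number of steps separates two measurements, and the update semantics is unknown too. In this paper, we recover both rules and semantics from such data, without time stamps. We consider memory-less multi-valued systems with $n$ variables, at most $k$ regulators per variable, and nonzero weights in a fixed positive range. They run either in continuous time, under any semantics of local joint updates, or in discrete time, under the general semantics with small update probabilities. No variable may lie shortly upstream of more than a small fraction of the moving variables. Durations are bounded by an arbitrary constant and must be irregular. They may be independent draws from one law that is not confined to a lattice (in discrete time, whose support has gcd 1). In continuous time they may also be chosen by an adaptive adversary, subject to a small random jitter. From $O(\log n)$ transitions with random initial states, a polynomial-time algorithm recovers the exact one-step transition relation and approximates the weights up to the unit of time. The sample size is optimal in $n$, and every lattice law admits two continuous-time systems that cannot be distinguished. The constants and the degree of the polynomial come from a compactness argument and are not explicit. For asynchronous systems with random initial states and one duration law of infinite support, we obtain time $O(n^{2k+1}\log n)$.

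**Keywords** inductive logic programming · dynamic systems · dynamic semantics · identifiability · time series

## 1 Introduction

A logical model of a regulatory network has two parts: rules, which say what each variable can do, and a semantics, which says which changes happen together. LFIT [11] builds the rules from observed transitions. Ribeiro, Folschette, Magnin and Inoue [17] point out that modelers seldom know the semantics. Their algorithm GULA learns rules under a wide range of semantics, and their Synchronizer adds constraints that reproduce any given set of transitions. The goal they set is to learn directly from time series whose semantics is unknown and may vary.

One obstacle to this goal remains. Both algorithms take two consecutive measurements to be one step apart. Consider the rules $u^1\leftarrow u^0$ and $v^1\leftarrow u^1\wedge v^0$ under the asynchronous semantics. If measurements are slow, the transition from $\{u^0,v^0\}$ to $\{u^1,v^1\}$ is observed. A learner that reproduces it concludes that $v$ does not need $u$, and that the two variables can change together. Both conclusions are wrong.

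Time stamps do not necessarily help, since the internal speed of a system may vary between samples and may depend on its state. The learner then faces three unknowns: the rules, the semantics, and the amount of evolution inside each transition. For a small system, different choices of these can give exactly the same data (Proposition 1).

In this paper, we show that a large system resolves this ambiguity by itself. We assume bounded in-degree, nonzero weights in a fixed positive range, bounded durations, and that no variable is shortly upstream of a sizable fraction of the moving variables. Section 2 makes these conditions precise. Under them we prove the following.

- **Learning (Theorem 3).** The exact one-step transition relation can be learned in polynomial time from $O(\log n)$ untimed transitions whose initial states cover all small patterns. Each transition may hide any constant number of updates per variable. The learner is not told whether the semantics is asynchronous, has local synchronizations, or is the general semantics with small update probabilities. Durations must be irregular, in one of the three senses of Definition 3. In continuous time, they may be chosen by an adversary who sees the state, up to a small jitter.
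- **Characterization (Corollary 2).** In continuous time with independent durations of law $\lambda$, learning is possible for all such systems if and only if $\lambda$ is not supported on a lattice $h\mathbb Z$.
- **Fixed exponent (Theorem 4).** For asynchronous systems with uniform initial states and a law $\lambda$ of infinite support, time $O(n^{2k+1}\log n)$ suffices.

No reversibility, mixing or genericity is assumed. The proof first uses distant variables, whose rules are also unknown, as clocks. They determine the duration of a transition up to an unknown reparametrization. The semigroup law and a form of Euclid's algorithm then force this reparametrization to be linear. Finally, long transitions determine short ones, by analyticity in continuous time and by an invertibility lemma in discrete time.

Section 2 defines the model. Section 3 states the identifiability results, and Section 4 turns them into an algorithm. Section 5 shows the limits of learning. Section 6 discusses related work and Section 7 concludes. Proofs are collected in the appendices.

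## 2 Logical Modeling of Timed Systems

Throughout, $d,k,\Gamma,\tau$ are fixed positive integers. We put $\kappa=(d+1)^k$ and $\rho=\kappa\Gamma$.

### 2.1 Weighted Programs and Their Semantics

Let $\mathcal V$ be a finite or countable set of variables, each with a domain $\{0,\dots,d_v-1\}$, $d_v\le d$. As in [17], $v^a$ is the atom giving value $a$ to $v$, and a state is identified with its set of atoms. A *pattern* is a finite set of atoms on distinct variables. We write $\mathrm{var}(H)$ for the variables of a pattern $H$, $x^H$ for the state $x$ overwritten by $H$, and $1_H(x)$ for the indicator of $H\subseteq x$. A function of the state is *local* if it depends on finitely many variables.

**Definition 1 (System)** A *system* $S$ gives each variable a set of *regulators* $\Pi(v)\ni v$ with $|\Pi(v)|\le k$. An *update* is a nonempty pattern $H$ such that $\mathrm{var}(H)\subseteq\Pi(H):=\bigcap_{v\in\mathrm{var}(H)}\Pi(v)$. Each update has a *weight*
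$$w(H,x)\in\{0\}\cup[1/\Gamma,\Gamma],$$
which depends only on the values of $x$ on $\Pi(H)$ and vanishes if $H\cap x\ne\emptyset$. Other patterns have weight 0. A system has one of two *types*.

- A *continuous* system is the Markov process with generator $Lg(x)=\sum_H w(H,x)\,(g(x^H)-g(x))$.
- In a *discrete* system, only single atoms have nonzero weights, and these are at most $1/(12dk)$. At each step, independently for each $v$, the variable takes value $a$ with probability $w(v^a,x)$ and otherwise keeps its value.

We write $K_t(x,\cdot)$ for the law of the state at time $t$, and $K_tg(x)$ for the expectation of $g$ under it. For discrete systems $t$ is an integer. For countable $\mathcal V$, bounded rates and bounded regulator sets ensure that $(K_t)$ is a Feller semigroup, with $\frac{d}{dt}K_tg=K_tLg$ for local $g$ in the continuous case [12, Theorem I.3.9]. Each variable occurs in at most $\kappa$ updates.

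The *total weight* of a nonempty pattern is $W(H,x)=\sum_{H'\supseteq H}w(H',x)$. If $H\cap x=\emptyset$, then $W(H,x)=L1_H(x)$ in a continuous system. In a discrete system, $W(v^a,x)=K_11_{v^a}(x)$ when $v^a\notin x$.

The *program* $P(S)$ consists of the minimal rules $v^a\leftarrow B$ such that $B\subseteq x$ implies $W(v^a,x)>0$. The *one-step transitions* $T(S)$ of a continuous system are the pairs $(x,x^H)$ with $w(H,x)>0$, together with a loop at each state that has no such pair. Those of a discrete system are the pairs with $K_1(x,y)>0$. Both $P(S)$ and $T(S)$ are determined by the type and the zero pattern of $w$.

*Example 1* Take the default function of [17] that keeps current values. A continuous system with single-atom updates has $T(S)=\mathcal T_{asyn}(P(S))$, and we call it *asynchronous*. A discrete system has $T(S)=\mathcal T_{gen}(P(S))$. Updates with several atoms describe blocks that move synchronously, reactions that consume and produce at once, and state-dependent local constraints on simultaneous changes.

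For a set $A$ of variables, let $B_0(A)=A$ and $B_{j+1}(A)=\bigcup_{v\in B_j(A)}\Pi(v)$, so that $|B_j(A)|\le k^j|A|$. The union $B_\infty(A)$ is the *ancestry* of $A$. A variable $u$ is *active* if $W(u^a,x)>0$ for some $a$ and $x$.

**Definition 2 (Decentralized system)** A finite system is *$M$-decentralized* if it has an active variable, and each variable belongs to $B_M(u)$ for at most a fraction $1/M$ of the active variables $u$.

*Example 2* If each variable belongs to at most $\Delta$ regulator sets, then $M\Delta^M$ active variables suffice. So the condition holds for all large systems of bounded degree with enough active variables. It also allows out-degrees up to $n^{1/(2M)}$ when $M\sqrt n$ variables are active.

### 2.2 Untimed Transitions

The data are pairs $(x_j,y_j)$, $j\le N$. The initial state $x_j$ may depend on the past in any way; a single time series has $x_{j+1}=y_j$. Given the past and $x_j$, a duration $t_j$ is drawn from a law $\lambda_j$ on $[0,\tau]$, and $y_j$ is drawn from $K_{t_j}(x_j,\cdot)$. Neither $t_j$ nor $\lambda_j$ is observed.

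A law is *non-lattice* if its support lies in no set $h\mathbb Z$ with $h>0$. Let $\mathcal G$ be the compact set of laws on $\{1,\dots,\tau\}$ whose atoms of mass at least $1/\Gamma$ have gcd 1.

**Definition 3 (Regimes)** We consider three regimes.

- **(F)** $S$ is continuous, and all $\lambda_j$ equal one non-lattice law $\lambda$.
- **(J)** $S$ is continuous, and each $\lambda_j$ has a density bounded by $\Gamma$. It may depend arbitrarily on the past and on $x_j$.
- **(G)** $S$ is discrete, and all $\lambda_j$ equal one law in $\mathcal G$.

*Example 3* Two durations with an irrational ratio give regime (F). In regime (J), an adversary may look at the state and choose any duration up to $\tau-1/\Gamma$, to which a uniform jitter of width $1/\Gamma$ is added. Regime (G) includes transitions that last either 100 or 101 steps.

**Definition 4 (Covering)** The data are *$(q,\ell)$-covering* if every pattern on at most $q$ variables is contained in at least $\ell$ initial states.

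## 3 Identifiability

Distances between laws are in total variation. We write $C(E)$ for the continuous functions of the variables in $E$.

### 3.1 Properties of One System

**Lemma 1 (Locality)** *For all $\nu\ge1$ and $\eta>0$ there are $r$ and $\theta>0$ such that the following hold whenever $|A|\le\nu$ and $t\le\tau$.*

1. *Let two systems of the same type have the same regulator sets on $B_r(A)$, and let the weights of all patterns meeting $B_r(A)$ differ by at most $\theta$. From initial states that agree on $B_{r+1}(A)$, their laws on $A$ at time $t$ are within $\eta$.*
2. *Let $f$ depend on $A$, and let $g$ depend on a set whose ancestry avoids $B_{r+1}(A)$. If both take values in $[0,1]$, then $|K_t(fg)-K_tf\,K_tg|\le\eta$.*

In particular, $K_tg$ depends only on the ancestry of the variables of $g$, and $K_t$ is multiplicative on functions with disjoint ancestries.

**Lemma 2 (Analyticity)** *In a continuous system, let $g$ be local and $\mu$ a finite signed measure. Then $t\mapsto\mu(K_tg)$ extends analytically to an open interval containing $[0,\infty)$.*

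**Lemma 3 (Invertibility)** *In a discrete system, $K_1$ is injective on local functions.*

**Lemma 4 (Active variables separate times)** *If $u$ is active and $t\ne t'$, then $K_t1_{u^a}\ne K_{t'}1_{u^a}$ for some $a$.*

### 3.2 Comparing Two Systems

We now compare the true system $S$ with a candidate $\tilde S$. Objects attached to $\tilde S$ carry a tilde.

**Lemma 5 (Matching times are proportional)** *Let $S$ and $\tilde S$ be continuous. Let $E$ be a set of common variables containing a variable active in $S$, and suppose that every $\tilde K_s$ maps $C(E)$ into itself. Put*
$$\Omega=\{(t,s)\in[0,\infty)^2: K_tg=\tilde K_sg\text{ for all }g\in C(E)\}.$$
*There is $c>0$ such that $s=ct$ for all $(t,s)\in\Omega$ with $t>0$. If the first coordinates of $\Omega$ lie in no lattice, then $Lg=c\tilde Lg$ for all local $g\in C(E)$.*

A family $(\lambda_x)$ indexed by states *follows a regime* if its laws satisfy the condition of that regime in Definition 3. A *trial law* for $\tilde S$ is any law on $[0,\tau]$ if $\tilde S$ is continuous, and any law in $\mathcal G$ if $\tilde S$ is discrete.

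The central result concerns infinite systems.

**Theorem 1 (Rigidity)** *Let $S$ be a system on a countable set $\mathcal V$ and $\tilde S$ a system on $D\subseteq\mathcal V$, with $\tilde S$ discrete if $S$ is. Let $u_1,u_2,\ldots\in D$ be active in both systems, with pairwise disjoint ancestries in $S$ and pairwise disjoint ancestries in $\tilde S$. Suppose that $(\lambda_x)$ follows a regime, that the $\tilde\lambda_x$ are trial laws, and that*
$$\int K_tg(x)\,d\lambda_x(t)=\int\tilde K_sg(x)\,d\tilde\lambda_x(s)\tag{1}$$
*for all states $x$ and all local $g\in C(D)$. Then $S$ and $\tilde S$ have the same type. Moreover, there is $c>0$, equal to 1 in the discrete case, such that $W(H,\cdot)=c\,\tilde W(H,\cdot)$ for all nonempty patterns $H$ on $D$.*

We call the $u_i$ *clocks*. To fix the unit of time, put $\sigma=\max_{a,x}W(u_1^a,x)$ for a continuous system and $\sigma=1$ for a discrete one. Compactness gives a finite and approximate version of Theorem 1, uniform in the number of variables.

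**Theorem 2 (Finite rigidity)** *Fix $\varepsilon>0$ and the law $\lambda$ of regime (F). The following holds for all large $m$. Let $S$ be a finite system and $\tilde S$ a system on a subset $D$ of its variables, with $\tilde S$ discrete if $S$ is. Let $Y\subseteq D$ with $|Y|\le k$. Let $U=\{u_1,\dots,u_m\}\subseteq D$ be active in both systems, with the sets $B_m(u_i)$ pairwise disjoint and the sets $\tilde B_m(u_i)$ pairwise disjoint. Suppose that $(\lambda_x)$ follows a regime, that the $\tilde\lambda_x$ are trial laws, and that for every $x$ the laws*
$$\int K_t(x,\cdot)\,d\lambda_x(t)\qquad\text{and}\qquad\int\tilde K_s(x,\cdot)\,d\tilde\lambda_x(s)$$
*are within $1/m$ on $\tilde B_m(Y\cup U)$. Then the systems have the same type, and*
$$|W(H,x)/\sigma-\tilde W(H,x)/\tilde\sigma|\le\varepsilon$$
*for all nonempty patterns $H$ on $Y$ and all $x$.*

## 4 LFUT

By Theorem 2, any small model that explains the data around a target and a few clocks has the right weights at the target. Our algorithm **LFUT** (Learning From Untimed Transitions) searches for such models.

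### 4.1 Learning Operations

Given a precision $m$, put $\nu=(m+k)k^m$ and $\eta=1/(10m)$. Take $r$ and $\theta$ from Lemma 1, and put $b=\nu k^{r+1}$ and $q=2b$. Fix a finite grid of $[1/\Gamma,\Gamma]$ that contains $1/\Gamma$ and has step at most $\theta$. Fix also a finite grid of $[0,\tau]$ with step at most $\eta/(\nu\rho)$.

**Definition 5 (Candidate and test)** A *candidate* for a target set $Y$ and clocks $U$ is a system $\tilde S$ on a set $D\supseteq Y\cup U$ with $|D|\le b$. Its nonzero weights lie on the grid, its clocks are active, and the sets $\tilde B_m(u_i)$ are pairwise disjoint.

Put $A=\tilde B_m(Y\cup U)$. For a pattern $p$ on a set $Q\supseteq D$ with $|Q|\le q$, consider the empirical law on $A$ of the final states of the first $\ell$ transitions with $p\subseteq x_j$. Compute, up to error $\eta$, its least distance to a mixture $\int\tilde K_s(p,\cdot)\,d\tilde\lambda(s)$. Here $\tilde\lambda$ ranges over the trial laws, supported on the time grid in the continuous case. The candidate *passes* if the computed value is at most $5\eta$ for every such $Q$ and $p$.

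Each distance is found by a bounded number of linear programs of bounded size. Put $\gamma=1/(\Gamma\rho)$, which is a lower bound on the nonzero values of $w/\sigma$ and $W/\sigma$.

### 4.2 Algorithm

**Algorithm 1 LFUT**

- **INPUT:** transitions $(x_j,y_j)_{j\le N}$, integers $m$ and $\ell$.
- Draw $u_1,\dots,u_m$ independently and uniformly among the variables that change in some transition.
- If a discrete candidate for $Y=\emptyset$ passes, declare the type discrete. Otherwise declare it continuous.
- For each nonempty set $Y$ of at most $k$ variables:
  - Find a candidate of the declared type that passes. If there is none, fail.
  - For each pattern $H$ with $\mathrm{var}(H)=Y$, put $\hat W(H,\cdot)=\tilde W(H,\cdot)/\tilde\sigma$, and replace values below $\gamma/2$ by 0.
- Put $\hat w(H,\cdot)=\sum_{H'\supseteq H,\ |H'|\le k}(-1)^{|H'\setminus H|}\hat W(H',\cdot)$, and replace values below $\gamma/2$ by 0.
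- **OUTPUT:** the type and $\hat w$.

**Theorem 3 (LFUT correctness)** *Fix $d,k,\Gamma,\tau$, numbers $\varepsilon,\delta\in(0,1)$, and the law $\lambda$ of regime (F). There are constants $m,C,M$ with the following property. Let $S$ be an $M$-decentralized system on $n$ variables, observed in any of the three regimes, and let $\ell=\lceil C\log n\rceil$. Outside an event of probability at most $\delta$, if the data are $(q,\ell)$-covering then LFUT returns the type of $S$, and for all $H$ and $x$,*
$$|\hat w(H,x)-w(H,x)/\sigma|\le\varepsilon,\qquad \hat w(H,x)>0\iff w(H,x)>0 .$$
*In particular, it determines $P(S)$ and $T(S)$ exactly. It runs in time $O(Nn^{C})$.*

The algorithm is not told the regime, and $\lambda$ affects only the choice of the constants. The set $T(S)$ is the input that GULA and the Synchronizer expect. Theorem 3 therefore makes their guarantees available for untimed data.

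**Corollary 1 (Sample size)** *Under the assumptions of Theorem 3, $N=O(\log n)$ transitions give its conclusion with probability at least $1-2\delta$ in each of the following cases.*

1. *The initial states are independent and uniform.*
2. *The data form one time series, and the system is perturbed, meaning that $w(v^a,x)>0$ whenever $v^a\notin x$.*

In the second case every single change is possible, so the information about the rules lies in the estimated weights.

The exponent in Theorem 3 depends on $\tau$ and $\lambda$. In the following standard setting it depends only on $k$.

**Theorem 4 (Fixed exponent)** *Fix $d,k,\Gamma,\tau,\varepsilon,\delta$ and a law $\lambda$ on $[0,\tau]$ with infinite support. There are a constant $M$ and an algorithm with the following property. Let $S$ be an $M$-decentralized asynchronous system, observed with independent uniform initial states and independent durations of law $\lambda$. With probability at least $1-\delta$, the algorithm reaches the conclusion of Theorem 3 from $O(\log n)$ transitions in time $O(n^{2k+1}\log n)$.*

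## 5 Limits of Learning

**Proposition 1 (Obstructions)**

1. *For every $h>0$, there are two asynchronous Boolean systems with different one-step transitions and equal kernels at all times in $h\mathbb N$.*
2. *Under the synchronous semantics, there are two programs with different one-step transitions and equal kernels for every number of steps $t\ge2$. The same holds under the general semantics with a uniformly chosen successor.*
3. *There are two asynchronous systems with one variable and different one-step transitions that produce identically distributed data, under two duration laws of bounded density.*
4. *For $k\ge2$, learning $T(S)$ with probability at least $1/2$ requires $\Omega(\log n)$ transitions, even for decentralized asynchronous Boolean systems.*

*The examples in items 1 and 2 can be taken $M$-decentralized for any $M$.*

Item 2 shows that some restriction on discrete update probabilities is needed. Item 3 shows that the assumption of many active variables cannot simply be dropped. Item 1 and Corollary 1 give the following characterization.

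**Corollary 2 (Characterization)** *Let $\lambda$ be a law on $[0,\tau]$. Consider continuous systems observed with independent uniform initial states and independent durations of law $\lambda$. The following are equivalent.*

- *For all $d,k,\Gamma$ there is $M$ such that $T(S)$ can be learned with probability at least $2/3$ for all $M$-decentralized systems.*
- *The law $\lambda$ is non-lattice.*

*When they hold, $\Theta(\log n)$ transitions are necessary and sufficient for $d,k\ge2$, and polynomial time suffices.*

## 6 Related Work

### 6.1 Modeling Dynamics

Our program notation and the three classical semantics follow [17]. Asynchronous systems with weights are the continuous time Bayesian networks of [14], and continuous systems in general are interacting particle systems [12]. Our discrete systems include the $\alpha$-asynchronous updates studied for cellular automata [7], for small $\alpha$.

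It is classical that two Markov chains can agree at regularly spaced times [19]. The first item of Proposition 1 is an instance of this aliasing. Random sampling as a remedy for aliasing goes back to Shapiro and Silverman [18].

### 6.2 Learning Dynamics

Akutsu, Miyano and Kuhara [1] identify a synchronous Boolean network of bounded in-degree from $O(\log n)$ random one-step transitions. Bresler, Gamarnik and Shah [5] learn Ising models from all the updates of a Glauber trajectory. Gaitonde, Moitra and Mossel [8] need only the updates that change the state. These works see every change. Expectation maximization handles partially observed trajectories with known times [15], but it does not guarantee recovery. Plis et al. [16] compute the causal graphs compatible with data undersampled at an unknown rate.

The closest statistical problem is that of Barsotti, De Castro, Espinasse and Rochet [2]. They estimate a finite Markov chain observed after independent gaps of unknown law. They need prior knowledge of zero entries, and assume that these entries and a commutation relation identify the chain. They leave open the case of unknown support and the search for necessary and sufficient conditions. Theorem 3 and Corollary 2 answer these questions for decentralized networks, whose state space is exponentially large. Recent work on quantum systems learns a local Hamiltonian from one long evolution of unknown duration, for random Hamiltonians and most times [6]. Our results are worst-case statements about dissipative systems.

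The idea that a large system reveals a hidden time scale is due to Mossel and Roch [13]. They use it to identify phylogenies under unknown rate variation, by means of a statistic that is monotone in the rate. Gotovos et al. [9] use additional independent items in a similar way for cross-sectional data. Our clocks have unknown rules, may oscillate, and are modeled differently by the two systems being compared. This is why the reparametrization $\psi$ of Appendix B appears, and why Lemma 5 is needed.

We also use the graphical construction of Harris [10] and local limits in the sense of Benjamini and Schramm [3]. The induction in Lemma 3 is patterned on the proof of the Lovász local lemma. The screening in Theorem 4 is in the spirit of the greedy search of Bresler [4].

## 7 Conclusions

For large decentralized systems of bounded in-degree, the rules and a local semantics can be learned without knowing how much evolution each observation contains. The durations must be bounded and irregular. For continuous systems with independent durations, lattice laws are the only ones that can hide the one-step transitions.

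The results are theoretical. Our constants, including the number of variables required, are not explicit, and we do not claim that LFUT is practical as it stands. Further work should seek effective bounds, decide which individual systems remain identifiable under regular sampling, and allow unobserved variables.

## References

1. Akutsu, T., Miyano, S., Kuhara, S.: Identification of genetic networks from a small number of gene expression patterns under the Boolean network model. Pacific Symposium on Biocomputing (1999)
2. Barsotti, F., De Castro, Y., Espinasse, T., Rochet, P.: Estimating the transition matrix of a Markov chain observed at random times. arXiv:1405.0384 (2014)
3. Benjamini, I., Schramm, O.: Recurrence of distributional limits of finite planar graphs. Electronic Journal of Probability **6** (2001)
4. Bresler, G.: Efficiently learning Ising models on arbitrary graphs. STOC (2015)
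5. Bresler, G., Gamarnik, D., Shah, D.: Learning graphical models from the Glauber dynamics. IEEE Transactions on Information Theory **64** (2018)
6. Cedillo Vayson de Pradenne, C., Cotler, J., Huang, H.-Y.: Learning Hamiltonians at long times. arXiv:2606.05690 (2026)
7. Fatès, N.: A guided tour of asynchronous cellular automata. Journal of Cellular Automata **9** (2014)
8. Gaitonde, J., Moitra, A., Mossel, E.: Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173 (2025)
9. Gotovos, A., Burkholz, R., Quackenbush, J., Jegelka, S.: Scaling up continuous-time Markov chains helps resolve underspecification. arXiv:2107.02911 (2021)
10. Harris, T.E.: Nearest-neighbor Markov interaction processes on multidimensional lattices. Advances in Mathematics **9** (1972)
11. Inoue, K., Ribeiro, T., Sakama, C.: Learning from interpretation transition. Machine Learning **94** (2014)
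12. Liggett, T.M.: Interacting Particle Systems. Springer (1985)
13. Mossel, E., Roch, S.: Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies. Journal of Mathematical Biology **67** (2013)
14. Nodelman, U., Shelton, C.R., Koller, D.: Continuous time Bayesian networks. UAI (2002)
15. Nodelman, U., Shelton, C.R., Koller, D.: Expectation maximization and complex duration distributions for continuous time Bayesian networks. UAI (2005)
16. Plis, S., Danks, D., Freeman, C., Calhoun, V.: Rate-agnostic (causal) structure learning. NIPS (2015)
17. Ribeiro, T., Folschette, M., Magnin, M., Inoue, K.: Learning any semantics for dynamical systems represented by logic programs. hal-02925942v2 (2020)
18. Shapiro, H.S., Silverman, R.A.: Alias-free sampling of random noise. Journal of the SIAM **8** (1960)
19. Speakman, J.M.O.: Two Markov chains with a common skeleton. Zeitschrift für Wahrscheinlichkeitstheorie **7** (1967)

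## A Appendix: proofs of Section 3.1

We realize continuous systems as follows. Each update $H$ has an independent Poisson process of *marks*, of unit intensity on $[0,\infty)\times[0,\Gamma]$. At a mark $(t,\xi)$, the update is applied if $\xi$ is less than its current weight. Marks of updates containing a given variable arrive at rate at most $\rho$. When two systems are compared, they use the same marks for the same pattern.

**Proof of Lemma 1.** Let the *truncated* process live on $B_{r+1}(A)$ and apply only the updates that meet $B_r(A)$.

In the continuous case, suppose that the true and truncated processes differ at a variable $v\in B_r(A)$. They first differ there at a mark of an update containing $v$, and just before that mark they differ somewhere on $\Pi(v)$. By iteration, a difference on $A$ yields variables $v_0\in A$ and $v_{i+1}\in\Pi(v_i)$, with marks of updates containing $v_0,\dots,v_r$ at strictly decreasing times. The expected number of such sequences is at most
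$$\pi_r=\nu(k\rho\tau)^{r+1}/(r+1)!.$$
In the discrete case, the two processes agree on $A$ as soon as $r\ge\tau$. Choose $r\ge\tau$ with $\pi_r\le\eta/4$.

For item 1, the two truncated processes agree until a mark falls between the two current weights. This has probability at most $\nu k^r\kappa\theta\tau$. In the discrete case, coupling each move gives the same bound. Choose $\theta$ so that this is at most $\eta/2$.

For item 2, an update that meets an ancestry is contained in it. So the truncated process and the process on the ancestry of the variables of $g$ use disjoint randomness. The error is therefore at most $2\pi_r$. □

**Proof of Lemma 2.** Let $g$ depend on $\nu\ge1$ variables. Then $Lg$ is a sum of at most $\kappa\nu$ terms. Each has norm at most $2\Gamma\|g\|_\infty$ and depends on at most $\nu+k$ variables. Hence
$$\|L^jg\|_\infty\le(2\rho)^j\prod_{i<j}(\nu+ik)\,\|g\|_\infty\le(2\rho\nu k)^j\,j!\,\|g\|_\infty .$$
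The $j$-th derivative of $\mu(K_tg)$ is $\mu(K_tL^jg)$, and $K_t$ is a contraction. So the Taylor series at every $t\ge0$ converges to the function within a fixed radius. □

**Proof of Lemma 3.** Let $g$ depend on a finite set $A$. By fixing the initial values outside $A$, we may assume that $\mathcal V=A$. It suffices to prove that the matrix $K_1$ is invertible.

For $I\subseteq A$, let $P_I$ be the kernel in which only the variables of $I$ may move. We use the operator norm associated with $\|\cdot\|_\infty$. We prove by induction on $|I|$ that $P_I$ is invertible and that, for each $v\notin I$,
$$P_{I\cup\{v\}}=P_I(\mathrm{Id}+E_{I,v})\quad\text{with}\quad\|E_{I,v}\|\le\beta:=\frac1{2k}.$$

We have $P_\emptyset=\mathrm{Id}$, and for $I\neq\emptyset$ invertibility follows from the induction hypothesis, since $\beta<1$. Let $w_a$ be multiplication by $w(v^a,\cdot)$, and let $S_af(x)=f(x^{\{v^a\}})$. The moves are independent given the initial state, so
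$$P_{I\cup\{v\}}=P_I+\sum_a w_aP_I(S_a-\mathrm{Id}).$$
Thus $E_{I,v}=\sum_aP_I^{-1}w_aP_I(S_a-\mathrm{Id})$.

Put $J=I\setminus\Pi(v)$. By induction, $P_I=P_JZ$, where $Z$ is a product of at most $k$ factors $\mathrm{Id}+E$ with $\|E\|\le\beta$. The operator $w_a$ commutes with $P_J$, because $P_J$ moves no regulator of $v$. Hence
$$\|P_I^{-1}w_aP_I\|=\|Z^{-1}w_aZ\|\le\Big(\frac{1+\beta}{1-\beta}\Big)^k\frac1{12dk}\le\frac{3}{12dk}.$$
There are at most $d$ values $a$, and $\|S_a-\mathrm{Id}\|\le2$. So $\|E_{I,v}\|\le\beta$. Finally, $K_1=P_A$. □

**Proof of Lemma 4.** Choose $a$ and $x$ with $W(u^a,x)>0$, and put $h=1_{u^a}$. Then $h(x)=0$. In the continuous case,
$$K_th(x)\ge(t/\Gamma)\,e^{-k\rho t}.\tag{2}$$
Indeed, it is enough that exactly one mark occurs on the updates meeting $\Pi(u)$, and that it applies an update containing $u^a$. In the discrete case, $K_th(x)\ge2^{-t}/\Gamma$ for $t\ge1$, since $u$ can move at the first step and then stay. In both cases $K_th(x)>0$ for $t>0$.

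Suppose that $K_th=K_{t'}h$ with $t<t'$. In the discrete case, Lemma 3 gives $K_{t'-t}h=h$. In the continuous case, $K_zh(x)=K_{z+t'-t}h(x)$ for all $z\ge t$, hence for $z=0$ by Lemma 2. Either way $K_{t'-t}h(x)=0$, a contradiction. □

## B Appendix: proofs of Section 3.2

**Proof of Lemma 5.** First, each $\tilde K_s$ has dense range in $C(E)$. To see this, let a signed measure $\mu$ annihilate the range. For local $g\in C(E)$, the function $z\mapsto\mu(\tilde K_zg)$ vanishes for $z\ge s$. By Lemma 2 it vanishes at 0, so $\mu=0$. Density follows by the Hahn–Banach theorem.

The set $\Omega$ is closed and contains $(0,0)$. It is stable under addition, because $C(E)$ is invariant under $\tilde K$. Let $(t,s),(t',s')\in\Omega$ with $t>t'$. For $g\in C(E)$,
$$K_{t-t'}\tilde K_{s'}g=K_tg=\tilde K_sg.\tag{3}$$

Suppose that $s\le s'$. Then $K_{t-t'}\tilde K_{s'-s}f=f$ on the range of $\tilde K_s$, hence on all of $C(E)$. Take $u\in E$ active in $S$, and $h,x$ as in the proof of Lemma 4. We have $\tilde K_{s'-s}h\ge e^{-\rho(s'-s)}h$. So (2) gives $K_{t-t'}\tilde K_{s'-s}h(x)>0=h(x)$, a contradiction.

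Hence $s>s'$. Now (3) says that $K_{t-t'}=\tilde K_{s-s'}$ on the range of $\tilde K_{s'}$. By density, $(t-t',s-s')\in\Omega$.

Next take two points of $\Omega$ with $t,t'>0$. Comparison with $(0,0)$ gives $s,s'>0$. For positive integers $i$ and $j$, the inequality $it>jt'$ implies $is>js'$. Thus $t/t'\le s/s'$, and equality holds by symmetry. This gives the constant $c$. (If $\Omega$ has no point with $t>0$, any $c$ will do.)

The set $\{t\ge0:(t,ct)\in\Omega\}$ is closed and stable under sums and nonnegative differences. So it is the nonnegative part of a closed subgroup of $\mathbb R$. If it lies in no lattice, it is all of $[0,\infty)$, and we differentiate at $t=0$. □

**Local limits.** Consider pairs $(S,\tilde S)$, with $\tilde S$ defined on a subset $D$, together with a sequence of distinguished *roots*. List each regulator set with exactly $k$ entries, repeating entries if needed. A *name* is a root followed by a finite word over $2k$ letters. The first $k$ letters lead to the listed regulators in $S$. The others lead to the listed regulators in $\tilde S$, and fix the variables outside $D$.

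Record the types of the two systems. For each name, record its domain size, its membership in $D$, and its weight tables in both systems. For each two names, record whether they denote the same variable. These records lie in a compact metrizable product space, so every sequence of rooted pairs has a convergent subsequence.

The limit is a pair of systems on the equivalence classes of names. Each finite part of it has a *copy* in all late terms of the subsequence, with weights converging to those of the limit. Activity is preserved, because nonzero weights are at least $1/\Gamma$. By Lemma 1, the values $K_tg(x)$ and $\tilde K_tg(x)$ converge uniformly in $t\le\tau$, when $g$ is a copy of a fixed local function and $x$ copies a fixed state on larger and larger finite sets.

**Proof of Theorem 1.**

*Step 1: a limit clock.* Pass to a subsequence of the clocks along which $(S,\tilde S,u_i)$ converges to some $(S^\infty,\tilde S^\infty,u)$. Let $V$ and $\tilde V$ be the two ancestries of $u$, and let $E=V\cap\tilde V$. Fix a countable dense set $Z$ of states on $V\cup\tilde V$. Define
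$$\Phi(t)=\big(K^\infty_t1_p(z)\big)_{p,z},\qquad\tilde\Phi(s)=\big(\tilde K^\infty_s1_p(z)\big)_{p,z},$$
where $p$ ranges over the patterns on $E$ and $z$ over $Z$. These maps send the possible times in $[0,\tau]$ continuously into $[0,1]^{\mathbb N}$. They are injective by Lemma 4, since $u\in E$ is active in both limit systems.

*Step 2: initial states that test the clock in every way.* Each variable lies in at most two of the sets $B_\infty(u_i)\cup\tilde B_\infty(u_i)$. We may therefore pass to a further subsequence so that the sets $Y_j=B_j(u_j)\cup\tilde B_j(u_j)$ are pairwise disjoint, and each is a copy of the corresponding set in the limit.

Let $(z_j)$ list every element of $Z$ infinitely often. Choose a state $x^*$ that copies $z_j$ on $Y_j$ for all $j$. Let $\mathcal X$ be the set of states that differ from $x^*$ in finitely many variables. This set is dense.

Fix $p$ and $z$, and let $j\to\infty$ along the indices with $z_j=z$. The copy $g_j$ of $1_p$ depends only on $B_\infty(u_j)\cap\tilde B_\infty(u_j)$. For every $x\in\mathcal X$, uniformly in time,
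$$K_tg_j(x)\to K^\infty_t1_p(z),\qquad\tilde K_sg_j(x)\to\tilde K^\infty_s1_p(z).$$

*Step 3: separating the durations.* Let $x\in\mathcal X$ and let $f\in C(D)$ be local. Apply (1) to the product of $f$ with finitely many copies $g_j$, taken at distinct indices that tend to infinity. The copies have disjoint ancestries in each system. A fixed ball around the variables of $f$ meets only finitely many of these ancestries. By Lemma 1, both sides factorize in the limit. So for every polynomial $F$ in finitely many coordinates,
$$\int K_tf(x)\,F(\Phi(t))\,d\lambda_x(t)=\int\tilde K_sf(x)\,F(\tilde\Phi(s))\,d\tilde\lambda_x(s).\tag{4}$$
By the Stone–Weierstrass theorem, (4) holds for all continuous $F$.

With $f=1$ we obtain $\Phi_*\lambda_x=\tilde\Phi_*\tilde\lambda_x$. Both maps are homeomorphisms onto their images. So $\psi=\tilde\Phi^{-1}\circ\Phi$ is defined, continuous and injective on $\Sigma=\bigcup_{x\in\mathcal X}\operatorname{supp}\lambda_x$, and it carries $\lambda_x$ to $\tilde\lambda_x$. Note that $\psi$ does not depend on $x$.

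For general $f$, (4) equates two continuous densities with respect to the same measure. Hence
$$K_tf(x)=\tilde K_{\psi(t)}f(x)\qquad(x\in\mathcal X,\ t\in\operatorname{supp}\lambda_x).\tag{5}$$

*Step 4: regime (J).* Each $\lambda_x$ has infinite support, and so does $\tilde\lambda_x$. Thus $\tilde S$ is continuous.

For $t\in\Sigma$, the equality $\Phi(t)=\tilde\Phi(\psi(t))$ gives $K^\infty_tg=\tilde K^\infty_{\psi(t)}g$ for all $g\in C(E)$. This function depends only on $V$, and also only on $\tilde V$. So it depends only on $E$.

Let $g\in C(E)$ be local, and let $z,z'$ agree on $E$. The function $s\mapsto\tilde K^\infty_sg(z)-\tilde K^\infty_sg(z')$ vanishes on the infinite bounded set $\psi(\Sigma)$. By Lemma 2 it vanishes identically. Hence $C(E)$ is invariant under $\tilde K^\infty$.

Lemma 5, applied to the limit pair, now gives $\psi(t)=ct$ on $\Sigma\setminus\{0\}$. By (5), for each $x\in\mathcal X$ the analytic functions $K_tf(x)$ and $\tilde K_{ct}f(x)$ agree on an infinite bounded set. So $Lf(x)=c\tilde Lf(x)$. By density, this holds for all $x$.

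*Step 5: regimes (F) and (G).* Here $\lambda_x=\lambda$ does not depend on $x$. By density, (5) gives $K_t=\tilde K_{\psi(t)}$ on $C(D)$ for all $t\in\operatorname{supp}\lambda$. Such identities can be composed, because $C(D)$ is invariant under $\tilde K$.

If $\tilde S$ is continuous, then so is $S$, and $\lambda$ is non-lattice. Lemma 5 with $E=D$ gives $L=c\tilde L$ on the local functions of $D$.

Suppose that $\tilde S$ is discrete. For $t,t'\in\operatorname{supp}\lambda$, put $j=\psi(t)$ and $j'=\psi(t')$, which are positive integers. On $C(D)$ we have $K_{j't}=\tilde K_{jj'}=K_{jt'}$. Lemma 4, applied to $u_1$, gives $j't=jt'$. So $\operatorname{supp}\lambda$ lies in a lattice, which excludes (F).

In regime (G), $\psi$ is therefore linear, and it maps a support of gcd 1 onto a support of gcd 1. Thus $\psi(t)=t$. Every large integer $t$ is a sum of elements of the support, so $K_t=\tilde K_t$ on $C(D)$ for all large $t$. For such $t$ and local $g\in C(D)$,
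$$K_t(K_1g-\tilde K_1g)=\tilde K_{t+1}g-\tilde K_t\tilde K_1g=0.$$
Lemma 3 gives $K_1g=\tilde K_1g$.

In every case, we conclude by taking $g=1_H$. □

**Proof of Theorem 2.** Suppose that there are counterexamples for infinitely many $m$. Pass to a subsequence with a fixed regime and fixed types. In regime (G), we may also assume that the duration laws converge in $\mathcal G$.

Take a local limit whose roots are the elements of $Y$ and the clocks, repeating roots where needed to obtain an infinite sequence. Restrict the limit candidate to its ancestry $D$ of the roots. The limit clocks are active and have pairwise disjoint ancestries in each system.

Given a state $x$ of the limit, choose states $x^m$ that copy it on growing finite sets. Along a further subsequence, the laws attached to $x^m$ converge weakly to some $\lambda_x$ and $\tilde\lambda_x$. The conditions defining the regimes and the trial laws are closed under these limits.

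The copy of a local $g\in C(D)$ depends only on $\tilde B_m(Y\cup U)$ for large $m$. So the two integrals of this copy differ by at most $2\|g\|_\infty/m$, and (1) holds in the limit.

By Theorem 1, the types agree and $W=c\tilde W$ on $D$. In particular $\sigma=c\tilde\sigma$, so $W/\sigma=\tilde W/\tilde\sigma$ on $Y$. The finitely many weight tables involved converge, and $\sigma,\tilde\sigma\ge1/\Gamma$. So the conclusion holds for all late terms of the subsequence, a contradiction. □

## C Appendix: proofs of Section 4

**Proof of Theorem 3.** Put $\varepsilon'=\min(\varepsilon,\gamma/3)/\kappa$, and take $m$ from Theorem 2 for $\varepsilon'$.

*The good event.* We need three facts.

(E1) *The variables that change in the data are exactly the active ones.* Inactive variables never change. For an active $u$, some pattern on $\Pi(u)$ enables a change. By (2) and its discrete analogue, each transition that starts from this pattern changes $u$ with conditional probability at least a constant $c_0>0$. In regime (J), we use that $t\ge1/(2\Gamma)$ with probability at least $1/2$. So the probability that the data are covering and (E1) fails is at most $n(1-c_0)^\ell$.

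(E2) *The sets $B_m(u_i)$ are pairwise disjoint.* Given (E1) and $M\ge m$, two of them meet with probability at most $k^m/M$. Take $M\ge3m^2k^m/\delta$.

(E3) *For every pattern $p$ on a set $Q$ with $|Q|\le q$, the empirical law on $Q$ of the first $\ell$ matching transitions is within $\eta$ of*
$$\frac1\ell\sum_j\int K_t(x_j,\cdot)\,d\lambda_j(t),$$
*the sum being over those transitions.* For each event on $Q$, the centered count is a martingale with at most $\ell$ nonzero increments, each bounded by 1. By Azuma's inequality, it exceeds $\eta\ell$ in absolute value with probability at most $2e^{-\eta^2\ell/2}$. There are $O(n^q)$ choices of a pattern and an event.

For large $C$, the probability that the data are covering and one of the three facts fails is at most $\delta$. Assume that all three hold. For later use, we only use (E3) with error $2\eta$.

*Some candidate passes.* Let $D=B_{m+r+1}(Y\cup U)$, so that $|D|\le b$. Put $\tilde\Pi(v)=\Pi(v)\cap D$. Keep the updates that meet $B_{m+r}(Y\cup U)$, and round their nonzero weights down to the grid. By (E2), this is a candidate of the true type, with $A=B_m(Y\cup U)$.

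Let $p$ be a pattern on $Q\supseteq D$. By Lemma 1, $K_t(x_j,\cdot)$ is within $\eta$ of $\tilde K_t(p,\cdot)$ on $A$ for every matching $x_j$. Take as trial law the average of the corresponding $\lambda_j$. In the continuous case, rounding it to the time grid costs at most $\eta$. The distance in the test is thus at most $4\eta$, and the computed value is at most $5\eta$.

*Every candidate that passes is accurate.* Let $\tilde S$ pass and let $x$ be any state. Put $Q=D\cup B_{r+1}(A)$, so that $|Q|\le q$, and let $p$ be the restriction of $x$ to $Q$. Let $\lambda_x$ be the average of the $\lambda_j$ over the first $\ell$ transitions matching $p$. The family $(\lambda_x)$ follows the regime, since a bound on the density is preserved by averaging.

By (E3) and Lemma 1, the empirical law on $A$ is within $3\eta$ of $\int K_t(x,\cdot)\,d\lambda_x$. By the test, it is within $6\eta$ of a mixture of the $\tilde K_s(x,\cdot)$ under a trial law. As $9\eta<1/m$, Theorem 2 applies whenever $\tilde S$ is discrete or $S$ is continuous.

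*Conclusion.* If $S$ is discrete, a discrete candidate passes. If $S$ is continuous, Theorem 2 shows that none does. So the declared type is correct, and each $\hat W$ is within $\varepsilon'$ of $W/\sigma$. After thresholding, the two have the same zero pattern.

Möbius inversion gives $w(H,x)=\sum_{H'\supseteq H}(-1)^{|H'\setminus H|}W(H',x)$. This sum has at most $\kappa$ nonzero terms, all with $|H'|\le k$. So $\hat w$ has error at most $\min(\varepsilon,\gamma/3)$, and the last thresholding makes its zero pattern exact.

There are $O(n^k)$ targets, $O(n^b)$ candidates for each, and $O(n^q)$ patterns in each test. Each function $\hat w(H,\cdot)$ depends on boundedly many variables, so the minimal rules are found by enumeration. Enlarging $C$ gives the time bound. □

**Proof of Corollary 1.** It suffices that each initial state after the first contains any given pattern on at most $q$ variables with conditional probability at least a constant $c_1>0$. Azuma's inequality and a union bound then give covering with $N=O(\log n)$.

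In the first case, $c_1=d^{-q}$.

In the second case, for a discrete system, the last step produces the pattern with probability at least $(2\Gamma)^{-q}$. For a continuous system, there is a constant $t_0\in(0,1]$ such that the duration exceeds $t_0$ with probability bounded below. Consider the final interval of length $t_0$. With probability at least $(t_0/\Gamma)^qe^{-q\rho t_0}$, the only marks on updates meeting the variables of the pattern are one mark of height below $1/\Gamma$ for each of its atoms. These marks produce the pattern. □

**Proof of Theorem 4.** We first compute, for each variable $v$, a bounded list $\mathcal N(v)$ that contains its significant regulators. Identify each domain with a cyclic group. The *support* of a character $\chi$ of the initial state is the set of variables on which it depends.

*Screening.* Draw $m'$ clocks as in LFUT. As in (E2), their $m'$-balls are pairwise disjoint with high probability if $M$ is large. Let $D_0$ consist of $v$ and the clocks.

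To form $D_{j+1}$, consider each character $\chi$ whose support has size at most $2k$ and avoids $D_j$. Add its support to $D_j$ if the empirical mean of $1_e\,\chi(x)$ has modulus at least $2/m'$ for some event $e$ determined by $(x,y)$ on $D_j$. Put $\mathcal N(v)=D_{m'}$.

With $O(\log n)$ transitions, all these means are accurate to $1/m'$, over all sets up to any fixed size. By Bessel's inequality, each event then selects at most $m'^2$ characters. So $|\mathcal N(v)|$ is bounded by a constant, and screening costs $O(n^{2k+1}\log n)$ in total.

*Claim. For each $\theta'>0$ and all large $m'$, the weights of $v$ differ by at most $\theta'$ between any two states that agree on $\mathcal N(v)$.*

Suppose not. Take a local limit of counterexamples, rooted at $v$ and the clocks. Record also the round in $\mathbb N\cup\{\infty\}$ at which each variable enters the list. Let $F$ be the set of variables whose round in the limit is finite; it contains the roots. Write $\mathbb E_t$ for expectation with a uniform initial state and duration $t$.

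Let $e$ be an event on finitely many variables of $F$. Let $\chi$ have a nonempty support of size at most $2k$ outside $F$. For large $m'$, the copy of $\chi$ was tested against $e$ and rejected. Therefore
$$\int\mathbb E_t[1_e\chi]\,d\lambda(t)=0.\tag{6}$$

We use the following observation, valid for any asynchronous system with a marked set $F$. Suppose that $\mathbb E_t[1_e\chi]=0$ on $\operatorname{supp}\lambda$ for all such $e$ and all such $\chi$ of support size at most $k$. Then the weights of each $v'\in F$ depend only on $F$.

To see this, let $p$ be a pattern on $\Pi(v')\cap F$, let $v'^a\notin p$, and let $e=\{p\subseteq x,\ v'^a\in y\}$. Let $\chi$ be supported in $\Pi(v')\setminus F$. By Lemma 2, $\mathbb E_t[1_e\chi]$ vanishes for all $t$. Its derivative at 0 is the mean of $1_p(x)\chi(x)w(v'^a,x)$. So once $p$ is fixed, all nontrivial Fourier coefficients of $w(v'^a,\cdot)$ vanish, which proves the observation.

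Now take a second local limit $(S^\infty,F^\infty,u)$ along the clocks, restricted to the ancestry of $u$. Let $e$ be an event on $F^\infty$, and let $\chi$ have a nonempty support of size at most $k$ outside $F^\infty$. Apply (6) to a copy of $1_e\chi$ at one clock, multiplied by a copy of $1_e\bar\chi$ at another. These are independent given $t$, so in the limit
$$\int|\mathbb E^\infty_t[1_e\chi]|^2\,d\lambda(t)=0.$$
By the observation, the weights of $F^\infty$ depend only on $F^\infty$. Hence so do the functions $K^\infty_t1_{u^a}$. By Lemma 4, the functions $t\mapsto\mathbb E^\infty_t[1_e]$, for events $e$ on $F^\infty$, separate times.

Return to (6), and multiply $1_e$ by copies of such events at distinct distant clocks. As in Step 3 of the proof of Theorem 1, $t\mapsto\mathbb E_t[1_e\chi]$ is then orthogonal in $L^2(\lambda)$ to an algebra that contains the constants and separates times. So it vanishes on $\operatorname{supp}\lambda$.

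By the observation, the weights of $v$ in the first limit depend only on $\Pi(v)\cap F$. The copy of this set lies in $\mathcal N(v)$ for large $m'$, and the weights converge. This contradiction proves the claim.

*Restricted search.* Define $S'$ by setting the regulators outside $\mathcal N(v)$ to 0 in the weights of each $v$. Its regulator sets are $\Pi(v)\cap\mathcal N(v)$, and its weights are within $\theta'$ of those of $S$. For $\theta'<1/\Gamma$, the two systems have the same zero pattern. For $\theta'$ small enough, Lemma 1 shows that their laws on any $q$ variables are within $\eta$. Thus (E1) and (E2) hold for $S'$, and (E3) holds for $S'$ with error $2\eta$.

Run LFUT with asynchronous candidates and single-variable targets. Restrict $D$ to the variables reached from $Y\cup U$ in at most $m+r+1$ steps along the lists. Restrict $Q$ to those reached in at most $m+2r+2$ steps. The proof of Theorem 3, applied to $S'$, uses only such sets.

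Each target now costs $O(\log n)$. The output approximates the normalized weights of $S'$, which are within $O(\theta')$ of those of $S$. Adjusting the constants completes the proof. □

## D Appendix: proofs of Section 5

**Proof of Proposition 1.**

1. Let two Boolean variables follow the cycle $00\to10\to11\to01\to00$ at rate $\pi/h$. In the second system, reverse the cycle. If $R$ is the cyclic shift, the generators are $(\pi/h)(R-\mathrm{Id})$ and $(\pi/h)(R^{-1}-\mathrm{Id})$. On an eigenvector of $R$ with eigenvalue $\zeta\in\{\pm1,\pm i\}$, the kernels at time $h$ act by $e^{\pi(\zeta-1)}$ and $e^{\pi(\bar\zeta-1)}$. These numbers are equal, so the kernels agree at all multiples of $h$.

2. For the synchronous semantics, compare the Boolean maps $(u,v)\mapsto(0,u)$ and $(u,v)\mapsto(0,0)$. Both reach $(0,0)$ after two steps and stay there.

   For the general semantics, take one variable with four values, and the rules $v^1\leftarrow v^0$, $v^0\leftarrow v^1$, $v^3\leftarrow v^2$ and $v^2\leftarrow v^3$. Add $v^0\leftarrow v^2$ and $v^1\leftarrow v^3$ to the first program. Add $v^1\leftarrow v^2$ and $v^0\leftarrow v^3$ to the second. Let $K$ be the first kernel. The second is $K-G$, where $G=\frac13(e_2-e_3)(e_0-e_1)^{\top}$. Rows 0 and 1 of $K$ are equal, and so are columns 2 and 3. Hence $GK=KG=G^2=0$, and $(K-G)^t=K^t$ for $t\ge2$.

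   In items 1 and 2, taking $M$ disjoint copies gives $M$-decentralized examples.

3. Let $S$ move $0\to1$ and $1\to2$ at rate 1. Let $\tilde S$ move $1\to2$ at rate 1, $0\to1$ at rate $\vartheta$, and $0\to2$ at rate $1-\vartheta$. Let $z=e^{-t}$ be uniform on $[1/4,3/4]$ for $S$, and uniform on $[3/8,5/8]$ for $\tilde S$. In both systems, the values 0 and 1 are retained with probability $1/2$. The probabilities of observing $0\to1$ are $\mathbb E[-z\log z]$ and $\vartheta\,\tilde{\mathbb E}[-z\log z]$. By strict concavity the first expectation is the smaller one, so some $\vartheta\in(0,1)$ makes these probabilities equal. The two observed kernels then coincide.

4. For even $n$, pair the variables and let each copy its partner at rate 1. This gives $(n-1)!!=2^{\Omega(n\log n)}$ systems with distinct sets $T(S)$, each $M$-decentralized when $n\ge2M$. Once its own randomness is fixed, a learner that sees $N$ transitions has at most $2^{2nN}$ possible outputs. Its success probability on a uniformly chosen system is therefore at most $2^{2nN}/(n-1)!!$. □

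**Proof of Corollary 2.** If $\lambda$ is non-lattice, apply Corollary 1 in regime (F). If $\lambda$ is supported on $h\mathbb Z$, take $\Gamma\ge\max(\pi/h,h/\pi)$. For every $M$, item 1 of Proposition 1 gives two $M$-decentralized systems with identically distributed data and different one-step transitions. No learner succeeds on both with probability above $1/2$. The lower bound on the number of transitions is item 4. □
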